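# On the Length of Walks Needed by the Discussion-based Semantics when All Paths Are Short

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that two arguments in a framework with at most $n$ arguments can have equal discussion counts for $(1-o(1))n$ steps and still differ in strength, even if no path is longer than $(8+o(1))\log^* n$. Here a path is a walk that repeats no argument, and $n-1$ steps always suffice. The order $\log^* n$ is optimal: if no path is longer than $(1-\varepsilon)\log^* n$, for a fixed $\varepsilon>0$, then $o(n)$ steps suffice. For a fixed bound $\ell\ge 41$ on the length of paths, the worst-case number of steps lies between two bounds of the form $n$ divided by a $\Theta(\ell)$-fold iterated logarithm of $n$. Our frameworks are explicit. They rest on the divisibility of finite differences by products of primes.

## 1 Introduction

An abstract argumentation framework (AAF) is a directed graph whose vertices are arguments and whose edges are attacks (Dung 1995). The *discussion-based semantics* of Amgoud and Ben-Naim (2013) ranks two arguments by counting the walks of length $1,2,3,\dots$ that end in them. The first length at which the counts differ decides the comparison. An algorithm that follows this definition must know when it may stop and declare a tie.

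Amgoud and Ben-Naim conjectured that such a threshold exists, and expected it to depend on the longest cycle. Blümel, Sauerwald, Skiba and Thimm (2026) proved that length $2n-1$ suffices for $n$ arguments, and concluded that the ranking is computable in polynomial time. They also discuss an intuitive reason for a threshold, which they observe has no evident formal justification: a long walk repeats an argument, so it is assembled from shorter walks that have already been counted.

If this intuition were right, the threshold would be governed by the longest *path*, that is, the longest discussion in which no argument is repeated. This can be far smaller than $n$, as in a debate with many contributions but only short threads. In this paper we ask how much the linear bound can be improved for such frameworks. We show that it becomes sublinear only when all paths have length $O(\log^* n)$.

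Without a restriction on paths, the question is well understood. Walk counts satisfy a linear recurrence, which lowers $2n-1$ to $n-1$, and a directed path attains this value. The closest lower bound we know is due to Fuhlbrück, Köbler, Verbitsky and Zhukovskii (2024). For vertices of two connected undirected $n$-vertex graphs, they show that lengths below $2n$ suffice and that this is optimal up to $o(n)$. Liu et al. (2026) give tight bounds for return probabilities of random walks, with paths as the extremal graphs. None of these lower bounds limits the length of paths.

Let $T(n,\ell)$ be the largest walk length needed to compare two arguments in an AAF with at most $n$ arguments and no path longer than $\ell$. Our contributions are the following.

- **[Upper Bound]** For fixed $\ell$, we have $T(n,\ell)=O(n/\log^{(\ell+2)}n)$, where $\log^{(k)}$ is the $k$-fold iterated logarithm. (Section 4)
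- **[Lower Bound]** For fixed $k\ge1$, we have $T(n,8k+33)=\Omega(n/\log^{(k)}n)$. In particular, $T(n,41)=\Omega(n/\log n)$. (Sections 5 and 6)
- **[Transition at $\log^* n$]** For fixed $\varepsilon>0$, the ratio $T(n,\ell)/n$ tends to $0$ if $\ell\le(1-\varepsilon)\log^* n$, and to $1$ if $\ell\ge(8+\varepsilon)\log^* n$. (Section 7)

Sections 2 and 3 fix the notation and state the problem. The classical ingredients of the proofs are credited where they are used. Section 8 lists what remains open.

## 2 Background and Basic Notions

Logarithms are binary. For $y\ge1$ we put $\log^{(0)}y=y$ and $\log^{(k+1)}y=\max\{1,\log(\log^{(k)}y)\}$. The least $k$ with $\log^{(k)}y=1$ is $\log^* y$. We write $\exp_2^{(k)}$ for the $k$-fold iterate of $y\mapsto2^y$. The *order* of a non-zero formal power series in $x$ is the least exponent with a non-zero coefficient.

Graphs are finite and directed. They may have loops but have no parallel edges. The *length* of a walk is its number of edges, and a *path* is a walk without repeated vertices. For a graph $G$, we write $|G|$ for the number of vertices and $\mathrm{lp}(G)$ for the length of a longest path. A *component* is always a strongly connected component.

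Let $\mu(G)$ be the degree of the minimal polynomial of the adjacency matrix $M$ of $G$, with $\mu=0$ for the empty graph. We use the standard fact that the minimal polynomial is the least common denominator of the entries of the *resolvent* $(zI-M)^{-1}$.

From number theory we need the prime number theorem in the following form: the product of the primes below $m$ is $e^{(1+o(1))m}$.

## 3 Abstract Argumentation

An AAF is a graph $F=(A,R)$, and $a$ *attacks* $b$ if $(a,b)\in R$. Let $w_i(a)$ be the number of walks of length $i$ that end in $a$. Thus $w_0(a)=1$, and $w_{i+1}(a)$ is the sum of $w_i$ over the attackers of $a$.

**Definition 3.1** (Amgoud and Ben-Naim 2013). The *discussion count* of $a$ is the sequence $\langle -w_1(a),w_2(a),-w_3(a),\dots\rangle$. Under the *discussion-based semantics*, $a$ is at least as strong as $b$ if its discussion count is lexicographically at least that of $b$.

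**Definition 3.2.** For arguments $a,b$ of different strength, let
$$\mathrm{sep}(a,b)=\min\{i\mid w_i(a)\ne w_i(b)\}.$$
Let $T(n,\ell)$ be the maximum of $\mathrm{sep}(a,b)$ over all such pairs in all AAFs $F$ with $|F|\le n$ and $\mathrm{lp}(F)\le\ell$. It is $0$ if there is no such pair.

So $T(n,\ell)$ is the least number of entries after which discussion counts can be cut off without changing the ranking of any of these AAFs. It is non-decreasing in both parameters. It cannot be bounded in terms of $\ell$ alone.

**Example 3.3.** A *star* consists of a centre and $t$ leaves, where the centre and each leaf attack each other. For $i\ge1$, exactly $t^{\lceil i/2\rceil}$ walks of length $i$ end in the centre. Let $a$ be attacked by the centres of three stars with $0,3,3$ leaves, and $b$ by the centres of three stars with $1,1,4$ leaves. No path is longer than $2$, but $\mathrm{sep}(a,b)=6$:

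| $i$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $w_i(a)$ | 3 | 6 | 6 | 18 | 18 | 54 |
| $w_i(b)$ | 3 | 6 | 6 | 18 | 18 | 66 |

Prouhet (1851) split $\{0,\dots,2^{k+1}-1\}$ into two sets with equal power sums for all exponents $0,\dots,k$. Taking these sets as the numbers of leaves shows that $T(n,2)$ is unbounded.

The frameworks in this example are exponentially large in the length of the tie. Our aim is to spend only $1+o(1)$ arguments per step.

## 4 Graph-Theoretical Upper Bound

We begin with the standard recurrence argument (see, e.g., Fuhlbrück et al. 2024, Section 3.2).

**Proposition 4.1.** *If $a,b$ have different strength in $F$, then $\mathrm{sep}(a,b)\le\mu(F)-1\le|F|-1$.*

*Proof.* The number $w_i(v)$ is the sum of column $v$ of $M^i$. Hence the sequence $w_i(a)-w_i(b)$ satisfies the recurrence of order $\mu(F)$ given by the minimal polynomial. If the sequence vanishes for $i=0,\dots,\mu(F)-1$, it vanishes for all $i$. The second inequality follows from the Cayley–Hamilton theorem. ∎

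We bound $\mu$ by alternately deleting vertices and passing to components. The saving comes from the fact that there are few different small components, an idea familiar from the study of tree-depth (Nešetřil and Ossona de Mendez 2006).

**Lemma 4.2.** *For every vertex $v$ of a graph $G$, we have $\mu(G)\le2\mu(G-v)+1$.*

*Proof.* This is clear if $|G|=1$. Otherwise write $M=\begin{pmatrix}\alpha&u\\ y&B\end{pmatrix}$, where the first row and column belong to $v$. Let $q$ be the minimal polynomial of $B$. Then $(zI-B)^{-1}=N/q$, where the entries of $N$ are polynomials of degree less than $\deg q$. The polynomial $p=(z-\alpha)q-uNy$ has degree $\deg q+1$, and block inversion gives
$$(zI-M)^{-1}=\begin{pmatrix}q/p&uN/p\\ Ny/p&N/q+NyuN/(pq)\end{pmatrix}.$$
Hence $pq$ is a common denominator. ∎

**Lemma 4.3.** *If $\mathrm{lp}(G)\le\ell$ and $s\ge1$, then*
$$\mu(G)\le(\ell+1)2^{2s^2}+\sum_{|H|>s}\mu(H),$$
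*where $H$ ranges over the components of $G$.*

*Proof.* Write $M=M_0+M_1$, where $M_0$ holds the edges inside components and $M_1$ those between components. The matrix $Y=(zI-M_0)^{-1}$ is block diagonal, and its blocks are the resolvents of the components. Since $M_1Y$ is nilpotent,
$$(zI-M)^{-1}=\sum_{j\ge0}Y(M_1Y)^j .$$
An entry of the $j$-th summand is a sum of products of resolvent entries of $j+1$ distinct components, each of which has an edge to the next. Some path visits all of these components, so $j\le\ell$.

Let $Q$ be the product of the characteristic polynomials of all square $0/1$ matrices of dimension at most $s$. Its degree is at most $s^22^{s^2}\le2^{2s^2}$. Multiplying $Q^{\ell+1}$ by the minimal polynomials of the components with more than $s$ vertices gives a common denominator. ∎

We use a variant of the cycle rank of Eggan (1963). Only the empty graph has *depth at most $0$*. A graph has *depth at most $k+1$* if each of its components $H$ has a vertex $v$ such that $H-v$ has depth at most $k$.

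**Lemma 4.4.** *If $\mathrm{lp}(G)\le\ell$, then $G$ has depth at most $\ell+1$.*

*Proof.* It suffices to prove the following by induction on $k$: if $H$ is strongly connected and no path starting in $v$ is longer than $k$, then $H-v$ has depth at most $k$.

For $k=0$, the graph $H-v$ is empty. Let $k>0$, and let $H'$ be a component of $H-v$. A shortest path from $v$ to $H'$ has positive length and meets $H'$ only in its last vertex $v'$. So no path in $H'$ starting in $v'$ is longer than $k-1$. By induction, $H'-v'$ has depth at most $k-1$. ∎

**Theorem 4.5.** *For all $n\ge1$ and $\ell\ge0$,*
$$T(n,\ell)\le\frac{2^{\ell+5}\,n}{\log^{(\ell+2)}n}.$$

*Proof.* Put $K=\log^{(\ell+2)}n$. If $K\le2^{\ell+5}$, the claim follows from Proposition 4.1. So assume $K>2^{\ell+5}$. Then $K>32$, $K>\ell+1$ and $n=\exp_2^{(\ell+2)}(K)$.

Define $s_0=K$ and $s_{k+1}=2^{s_k^5}$. We show by induction on $k$ that every graph $G$ of depth at most $k$ with no path longer than $\ell$ satisfies
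$$\mu(G)\le(2^k-1)\frac{|G|}{K}+s_k.\tag{1}$$
This is trivial for $k=0$. Let $G$ have depth at most $k+1$. By Lemma 4.2 and the induction hypothesis, every component $H$ satisfies
$$\mu(H)\le(2^{k+1}-2)\frac{|H|}{K}+2s_k+1.$$
If $|H|>3s_k^2$, then $|H|/K>2s_k+1$, and so $\mu(H)\le(2^{k+1}-1)|H|/K$. Now apply Lemma 4.3 with $s=3s_k^2$. Since $(\ell+1)2^{18s_k^4}\le2^{19s_k^4}\le s_{k+1}$, this proves (1) for $k+1$.

We have $s_0^6\le2^K$, because $K>32$, and $s_{k+1}^6=2^{6s_k^5}\le2^{s_k^6}$. Hence $s_k^6\le\exp_2^{(k+1)}(K)$ for all $k$. In particular, $Ks_{\ell+1}\le n$.

By Lemma 4.4 and (1), an AAF $F$ with $|F|\le n$ and $\mathrm{lp}(F)\le\ell$ therefore has $\mu(F)\le2^{\ell+1}n/K$. Proposition 4.1 completes the proof. ∎

## 5 Progressions of Graphs

In a star with $t$ leaves, the number of ways to leave the centre and return to it depends linearly on $t$. This is what makes Example 3.3 work. It is also what makes it wasteful, since the value $t$ costs $t$ vertices. We now construct families with the same linear behaviour in which $t$ can be very large compared with the number of vertices.

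### 5.1 Return Series

For a graph $G$ with a distinguished root, the *return series* $\varphi_G$ is the sum of $x^{\text{length}}$ over all walks of positive length that start and end in the root and avoid it in between. A walk from the root to itself splits uniquely into such pieces. All walks from the root to itself, including the one of length $0$, are therefore counted by $1/(1-\varphi_G)$.

**Definition 5.1.** A *progression* of *range* $\rho\ge1$ is a sequence $G_0,\dots,G_\rho$ of rooted graphs such that
$$\varphi_{G_t}=\varphi_{G_0}+tW\qquad(0\le t\le\rho)$$
for some non-zero power series $W$. Its *order* is the order of $W$. We say that it has

- *size* $s$ if every $G_t$ has at most $s$ vertices,
- *degree* $D$ if all in-degrees are at most $D$,
- *height* $h$ if, in every $G_t$, paths that start or end in the root have length at most $h$, and all paths have length at most $2h$.

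Note that size, degree and height are upper bounds. Given a progression, we write $r_t$ for the root of $G_t$ and put $g_t=1/(1-\varphi_{G_t})$. Every $g_t$ has constant term $1$.

**Example 5.2.** Let $\beta\ge2$. Take a path $v_0\to\dots\to v_{\beta-2}$ with root $v_0$. Obtain $G_t$ by adding $t$ vertices, each with an edge from $v_{\beta-2}$ and an edge to $v_0$. Then $\varphi_{G_t}=tx^\beta$. A path contains at most two of the added vertices, so its length is at most $\beta$. For every $\rho\ge1$, this gives a progression of range $\rho$, order $\beta$, size $\beta+\rho$, degree $\rho$ and height $\beta$. For $\beta=2$ these graphs are the stars.

**Lemma 5.3.** *In a progression of range $\rho$, the following hold for $0\le i,j,m\le\rho$:*
$$g_j-g_i=(j-i)\,Wg_ig_j,\tag{2}$$
$$\sum_{t=0}^m(-1)^{m-t}\binom mt g_t=m!\,W^mg_0\cdots g_m.\tag{3}$$

*Proof.* Equation (2) follows from $1/g_i-1/g_j=(j-i)W$. Write $\Delta g_i=g_{i+1}-g_i$. We claim that $\Delta^mg_i=m!\,W^mg_i\cdots g_{i+m}$ whenever $i+m\le\rho$. This is trivial for $m=0$. If it holds for $m$, then
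$$\Delta^{m+1}g_i=m!\,W^mg_{i+1}\cdots g_{i+m}\,(g_{i+m+1}-g_i),$$
and (2) gives the claim for $m+1$. The case $i=0$ is (3). ∎

Equation (3) multiplies the order by $m$ and uses only $m+1$ graphs. However, its coefficients are exponential in $m$, and we cannot afford that many vertices.

### 5.2 Finite Differences with Small Coefficients

By (2), a product $g_ig_j$ carries out a division by $j-i$. We use this to divide (3) by all odd primes below $m$ at once. Their product $L_m$ is exponentially larger than the binomial coefficients.

The underlying arithmetic comes from the theory of pseudo-polynomials (Hall 1971). If an integer sequence has period $p$ modulo every prime $p$, then its $m$-th difference is divisible by all primes up to $m$ (Delaygue and Rivoal 2021, Theorem 1). The next lemma is a version of this fact with bounds on the coefficients.

**Lemma 5.4.** *There is an integer $m_0\ge4$ such that for all integers $m\ge m_0$ and $0\le t\le2^{m/4}$ we can write*
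$$\frac{t}{L_m}(X-1)^m=\sum_{i,j}c_{ij}\,\frac{X^j-X^i}{j-i},$$
*where $i$ ranges over the even and $j$ over the odd elements of $\{0,\dots,m\}$, and the $c_{ij}$ are integers with $|c_{ij}|<m$.*

*Proof.* Since $2^{5/4}<e$, the prime number theorem gives an $m_0\ge4$ with $L_m\ge2^{5m/4}$ for all $m\ge m_0$.

Let $P$ be the set of odd primes below $m$. The numbers $L_m/p$ with $p\in P$ have greatest common divisor $1$. So there are integers $a_p$ with $t/L_m=\sum_{p\in P}a_p/p$. Let $B_p$ be the polynomial with coefficients in $\{0,\dots,p-1\}$ that is congruent to $a_p(X-1)^{m-1-p}$ modulo $p$. Put
$$S=\frac{t}{L_m}(X-1)^{m-1}-\sum_{p\in P}B_p\,\frac{X^p-1}{p}=\sum_{p\in P}\frac{a_p(X-1)^{m-1}-B_p\cdot(X^p-1)}{p}.$$
Since $(X-1)^p\equiv X^p-1\pmod p$, the second expression shows that $S$ has integer coefficients. Its degree is at most $m-1$.

In the first expression, the coefficients of $t(X-1)^{m-1}/L_m$ have absolute value at most $2^{m/4}2^{m-1}/L_m<1$. Those of each $B_p\cdot(X^p-1)/p$ also have absolute value below $1$. So the coefficients of $S$ have absolute value below $1+|P|\le m$.

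Multiplying by $X-1$ yields
$$\frac{t}{L_m}(X-1)^m=S\cdot(X-1)+\sum_{p\in P}\big((X-1)B_p\big)\,\frac{X^p-1}{p}.$$
The polynomial $(X-1)B_p$ has degree at most $m-p$, and its coefficients have absolute value below $p$. Expand $S$ and each $(X-1)B_p$ into monomials. The right-hand side becomes a sum of terms $c\,(X^{i+d}-X^i)/d$ with $d\in P\cup\{1\}$, $0\le i\le m-d$ and $|c|<m$.

Each pair $\{i,i+d\}$ occurs at most once. As $d$ is odd, the pair consists of an even and an odd number. Since $(X^j-X^i)/(j-i)$ is symmetric in $i$ and $j$, the sum has the required form. ∎

**Example 5.5.** For $m=4$ and $t=1$, the same computation gives $B_3=1$ and $S=X-X^2$, and hence
$$\frac{(X-1)^4}{3}=(X^2-X)-(X^3-X^2)+\frac{X^4-X}{3}-\frac{X^3-1}{3}.$$
Replace $X^i$ by $g_i$, apply Lemma 5.3 and cancel $W$. The result is
$$8\,W^3g_0g_1g_2g_3g_4=g_1g_2-g_2g_3+g_1g_4-g_0g_3.$$
All coefficients on the right are $\pm1$.

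### 5.3 Realising the Coefficients by Edges

The $c_{ij}$ may be negative and may be almost as large as $m$, whereas attacks carry no weights. Definition 5.1 allows us to add any offset that does not depend on $t$. With such an offset, three layers of edges are enough.

**Lemma 5.6.** *Let $m\ge2$ and $1\le m',m''\le m$. There are an integer $N\le12m\log m$, matrices $U\in\{0,1\}^{m'\times N}$ and $V\in\{0,1\}^{N\times N}$, and an integer $m'\times m''$ matrix $\Gamma$ with the following property. For every integer $m'\times m''$ matrix $C$ with entries of absolute value below $m$, there is a matrix $Z\in\{0,1\}^{N\times m''}$ with*
$$UVZ=C+\Gamma.$$

*Proof.* Let $d=\lceil\log m\rceil$. Pad $C$ with zeros to a $2^d\times2^d$ matrix. The surplus rows and columns are deleted from $U$, $Z$ and $\Gamma$ at the end. Throughout, $J$ denotes an all-ones matrix of the appropriate shape.

The entries of $C+2^dJ$ lie in $[0,2^{d+1})$. Binary expansion gives $C+2^dJ=\sum_{k=0}^d2^kC_k$ with $0/1$ matrices $C_k$.

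The $k$-th Kronecker power of $\begin{pmatrix}1&1\\1&-1\end{pmatrix}$, known as Sylvester's Hadamard matrix, has square $2^kI$. Let $H_k$ be block diagonal with $2^{d-k}$ copies of it. Put
$$U_0=\begin{pmatrix}H_0&\cdots&H_d\end{pmatrix},\qquad V_0=\mathrm{diag}(H_0,\dots,H_d),\qquad Z_0=\begin{pmatrix}C_0\\\vdots\\C_d\end{pmatrix}.$$
Then $U_0V_0Z_0=C+2^dJ$.

Write $U_0=U^+-U^-$ and $V_0=V^+-V^-$ with $0/1$ matrices, and set
$$U=\begin{pmatrix}U^+&U^-\end{pmatrix},\qquad V=\begin{pmatrix}V^+&V^-\\V^-&V^+\end{pmatrix},\qquad Z=\begin{pmatrix}Z_0\\J-Z_0\end{pmatrix}.$$
We have $UV=\begin{pmatrix}Y^+&Y^-\end{pmatrix}$, where $Y^+=U^+V^++U^-V^-$ and $Y^-=U^+V^-+U^-V^+$. Since $Y^+-Y^-=U_0V_0$, we obtain
$$UVZ=C+(2^dJ+Y^-J).$$
The matrices $U$, $V$ and $\Gamma=2^dJ+Y^-J$ do not depend on $C$. Finally, $N=2(d+1)2^d\le4m(\log m+2)\le12m\log m$. ∎

### 5.4 Extending a Progression

The following step makes the range exponentially larger and adds only a constant to the height. If $m$ is large and $\log m$ is small compared with the size, then size and order grow by almost the same factor.

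**Proposition 5.7.** *Let $m\ge m_0$. Suppose there is a progression of range at least $m$, order $\omega$, size $s$, degree $D$ and height $h$. Then there is a progression with the following parameters:*

| range | order | size | degree | height |
|---|---|---|---|---|
| $\lfloor2^{m/4}\rfloor$ | $(m-1)\omega+5$ | $(m+1)(s+24\log m)$ | $D+12m\log m$ | $h+4$ |

*Proof.* For $0\le t\le2^{m/4}$, let $C^{(t)}=(c_{ij})$ be the matrix from Lemma 5.4. Its rows are indexed by the even and its columns by the odd elements of $\{0,\dots,m\}$. Lemma 5.6 gives $UVZ^{(t)}=C^{(t)}+\Gamma$, where $U$, $V$ and $\Gamma$ do not depend on $t$.

*Construction.* The graph $G'_t$ consists of disjoint copies of $G_0,\dots,G_m$, a new root $r$, and two new layers $\Lambda_1,\Lambda_2$ of $N$ vertices each. We add edges according to the scheme
$$r\longrightarrow\{r_i\mid i\text{ even}\}\xrightarrow{\ U\ }\Lambda_1\xrightarrow{\ V\ }\Lambda_2\xrightarrow{\ Z^{(t)}\ }\{r_j\mid j\text{ odd}\}\longrightarrow r.$$
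The first and last arrows stand for all possible edges. Each of the other three stands for the edges given by the ones of its matrix. We call the graph formed by the new edges the *frame*.

*Return series.* A walk that leaves $r$ and returns to it for the first time uses exactly five frame edges. After the first, it takes an arbitrary walk from $r_i$ to $r_i$ inside $G_i$. After the fourth, it takes an arbitrary walk from $r_j$ to $r_j$ inside $G_j$. Hence
$$\varphi_{G'_t}=x^5\sum_{i,j}(UVZ^{(t)})_{ij}\,g_ig_j=x^5\sum_{i,j}\Gamma_{ij}\,g_ig_j+x^5\sum_{i,j}c_{ij}\,g_ig_j.$$
Apply the linear map $X^i\mapsto g_i$ to the identity of Lemma 5.4. By (2) and (3),
$$\frac{t\,m!}{L_m}W^mg_0\cdots g_m=W\sum_{i,j}c_{ij}\,g_ig_j.$$
Cancelling $W$ shows that $\varphi_{G'_t}=\varphi_{G'_0}+tW'$, where
$$W'=\frac{m!}{L_m}\,x^5W^{m-1}g_0\cdots g_m.$$
This series has order $(m-1)\omega+5$.

*Size and degree.* There are at most $(m+1)s+2N+1\le(m+1)(s+24\log m)$ vertices. At most $\max\{m,N\}\le12m\log m$ frame edges enter any vertex.

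*Height.* Without $r$, the frame is acyclic with four layers. So a frame path has length at most $4$ if it starts or ends in $r$, and at most $8$ in general.

Each $G_i$ is attached to the rest of $G'_t$ only through $r_i$, which a path visits at most once. A path that is not contained in a single $G_i$ therefore consists of up to three parts: a path in some $G_i$ that ends in $r_i$, a frame path, and a path in some $G_j$ that starts in $r_j$. Its length is at most $2h+8$. If it starts or ends in $r$, one outer part is absent and its length is at most $h+4$. ∎

## 6 Long Ties with Short Paths

Return series count walks that start in a root, while discussion counts include walks that start anywhere. We neutralise the unwanted walks by making their number the same at every vertex of the progression. The device we use is a directed analogue of the harmonic trees of Grünewald (2002).

**Proposition 6.1.** *Let $q\ge1$ and $D\ge q+1$ be integers. Suppose there is a progression of range at least $q$, order $\omega$, size $s$, degree $D$ and height $h$. Then there is an AAF $F$ with arguments $a,b$ of different strength such that*
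$$|F|\le(q+1)s+D^2+D+2^q+2,\qquad\mathrm{lp}(F)\le2h+5,\qquad\mathrm{sep}(a,b)=q\omega+2.$$

*Proof.* The *core* consists of disjoint copies of $G_0,\dots,G_q$ and two new arguments $a,b$. The root $r_t$ attacks $a$ if $t$ is even, and $b$ if $t$ is odd. Every core argument has at most $D$ attackers in the core.

The *pool* consists of a star with $D^2$ leaves and $D-1$ unattacked arguments, each of which attacks every leaf. A leaf $v$ has $w_0(v)=1$, $w_1(v)=D$ and $w_i(v)=D^2w_{i-2}(v)$ for $i\ge2$. Thus $w_i(v)=D^i$ for all $i$.

Add attacks from leaves to core arguments until every core argument has exactly $D$ attackers. By induction on $i$, every core argument $v$ now has $w_i(v)=D^i$. In particular, $a$ and $b$ are tied.

Finally, add $2^q$ further unattacked arguments, and let exactly $\binom qt$ of them attack $r_t$, for $t=0,\dots,q$. This completes $F$. The only new walks ending in $a$ or $b$ start in one of these arguments, move to some $r_t$, take a walk from $r_t$ to $r_t$ inside $G_t$, and move to $a$ or $b$. By (3),
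$$\sum_{i\ge0}\big(w_i(a)-w_i(b)\big)x^i=x^2\sum_{t=0}^q(-1)^t\binom qt g_t=(-1)^qq!\,x^2W^qg_0\cdots g_q.$$
This series is non-zero and has order $q\omega+2$.

No edge leaves the core. So a path has at most three edges in the pool, one edge into the core, $2h$ edges in one $G_t$, and one edge from $r_t$ to $a$ or $b$. The bound on $|F|$ is immediate from the construction. ∎

We now iterate Proposition 5.7. The losses in the individual steps form a convergent series, so the total loss stays small however many steps we take.

**Theorem 6.2.** *For every $0<\varepsilon<1$ there is a constant $c$ with the following property. For every integer $\beta\ge2$ there is an $n_0$ such that, for all $n\ge n_0$ and all $k\ge1$,*
$$T(n,\,8k+2\beta+29)\ \ge\ (1-\varepsilon)\,\frac{\beta}{\beta+c\log^{(k)}n}\;n.$$

*Proof.* Choose an integer $q\ge\max\{m_0,64\}$ so large that $\gamma=e^{(54+24\log q)/q}$ satisfies
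$$(1-5/q)(1-2/q)/\gamma\ge1-\varepsilon.$$
Put $c=2^{q/4}$. Below, the implied constants and the meaning of "large $n$" depend only on $q$ and $\beta$, and not on $k$.

*Step 1: the ranges.* Define $u_0=n$ and $u_{j+1}=\lceil4\log u_j\rceil$. For large $n$ we have $u_1\ge q$. Let $\kappa\le k$ be maximal with $u_1,\dots,u_\kappa\ge q$. For $j<\kappa$ we have $u_j\ge2^{(u_{j+1}-1)/4}\ge u_{j+1}^2$, because $u_{j+1}\ge64$. Consequently,
$$\sum_{j=1}^\kappa\frac1{u_j}\le\frac2q,\qquad\sum_{j=1}^\kappa u_j\le2u_1,\qquad\prod_{j=1}^\kappa u_j\le u_1^2.\tag{4}$$

Since $4\log(32y)+1=21+4\log y$, induction gives $u_j\le32\log^{(j)}n$ for all $j$. This bounds $u_\kappa$ if $\kappa=k$. If $\kappa<k$, then $u_{\kappa+1}<q$ and hence $u_\kappa\le2^{q/4}$. In both cases,
$$u_\kappa\le c\log^{(k)}n.\tag{5}$$

Put $s_0=\beta+u_\kappa$, and let $m_*$ be the largest integer with
$$\gamma qs_0\,u_1\cdots u_\kappa\,m_*^3\le(1-1/q)n.$$
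By (4), the coefficient of $m_*^3$ is $O(\log^3n)$. Thus $m_*\to\infty$ uniformly in $k$, and $m_*\le n^{1/3}$.

Let $m_1,\dots,m_{\kappa+3}$ be the sequence $u_\kappa,\dots,u_1,m_*,m_*,m_*$, and let $\Pi$ be its product. For large $n$ we have $m_*\ge q$ and
$$(1-2/q)n\le\gamma qs_0\Pi\le(1-1/q)n.\tag{6}$$
All $m_i$ are then at least $q$. Using (4), the definition of the $u_j$, and $64\le m_*\le n$, we get
$$\sum_i\frac1{m_i}\le\frac5q\qquad\text{and}\qquad m_{i-1}\ge4\log m_i\quad(i\ge2).\tag{7}$$

*Step 2: the progression.* Start with the progression of Example 5.2 of range $m_1$, order $\beta$ and size $s_0$. Apply Proposition 5.7 with $m=m_1,\dots,m_{\kappa+3}$ in turn. This is possible because $\lfloor2^{m_{i-1}/4}\rfloor\ge m_i$ by (7). The final order $\omega$ satisfies
$$\omega\ge\beta\prod_i(m_i-1)\ge(1-5/q)\,\beta\Pi.\tag{8}$$

The successive sizes are $s_i=(m_i+1)(s_{i-1}+24\log m_i)$. In particular, $s_i\ge m_is_{i-1}$ and $s_i\ge q^{i+1}$. Since $s_0\ge m_1\ge q$, we have $(\log m_1)/s_0\le(\log q)/q$. For $i\ge2$, (7) gives
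$$\frac{\log m_i}{s_{i-1}}\le\frac{m_{i-1}}{s_{i-1}}\le\frac1{s_{i-2}}\le q^{-(i-1)}.$$
So $\sum_i(\log m_i)/s_{i-1}\le(2+\log q)/q$. The final size $s$ therefore satisfies
$$(q+1)s=qs_0\Pi\,\Big(1+\frac1q\Big)\prod_i\Big(1+\frac1{m_i}\Big)\Big(1+\frac{24\log m_i}{s_{i-1}}\Big)\le\gamma qs_0\Pi.\tag{9}$$

The final height is $\beta+4(\kappa+3)$. As the final degree we may take $D=\lceil m_1+12\sum_im_i\log m_i\rceil$. This is at least $q+1$, and it is $O(n^{1/3}\log n)$ by (4).

*Step 3: the framework.* The final range is $\lfloor2^{m_*/4}\rfloor\ge q$, so Proposition 6.1 applies. For large $n$ we have $D^2+D+2^q+2\le n/q$. By (6) and (9), the resulting AAF has at most $n$ arguments. Its paths have length at most
$$2\big(\beta+4(\kappa+3)\big)+5\le8k+2\beta+29.$$
By (8) and (6),
$$\mathrm{sep}(a,b)\ge(1-5/q)\,q\beta\Pi\ge\frac{(1-5/q)(1-2/q)}{\gamma}\cdot\frac{\beta n}{s_0}\ge(1-\varepsilon)\frac{\beta n}{\beta+u_\kappa}.$$
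Together with (5), this proves the theorem. ∎

## 7 The Threshold of the Discussion-Based Semantics

We first combine the two bounds for paths of constant length.

**Theorem 7.1.** *For every fixed $\ell\ge41$, as $n\to\infty$,*
$$T(n,\ell)=\Omega\!\left(\frac{n}{\log^{(\lfloor(\ell-33)/8\rfloor)}n}\right)\qquad\text{and}\qquad T(n,\ell)=O\!\left(\frac{n}{\log^{(\ell+2)}n}\right).$$
*The lower bound holds even for AAFs in which every simple cycle has length $2$ or $5$.*

*Proof.* The upper bound is Theorem 4.5. For the lower bound, apply Theorem 6.2 with $\varepsilon=1/2$, $\beta=2$ and $k=\lfloor(\ell-33)/8\rfloor$.

In that construction, graphs are attached to frames at single vertices, and no edge leaves the core. Every simple cycle therefore lies in one frame or in one star, and has length $5$ or $2$, respectively. ∎

Letting the length of paths grow with $n$ gives our main result.

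**Theorem 7.2.** *Let $\ell=\ell(n)$ be a non-negative integer function, and let $n\to\infty$.*

*(a) If $\ell\le(1-\varepsilon)\log^* n$ for some fixed $\varepsilon>0$, then $T(n,\ell)=o(n)$.*

*(b) If $\ell-8\log^* n\to\infty$, then $T(n,\ell)=(1-o(1))\,n$.*

*Proof.* Put $\lambda=\log^* n$, so that $\lambda\to\infty$.

(a) For large $n$ we have $\ell+3\le\lambda$. Since $\log^{(\lambda-1)}n>1$, it follows that
$$\log^{(\ell+2)}n\ge\exp_2^{(\lambda-\ell-3)}(1).$$
This is a tower of twos of height at least $\varepsilon\lambda-3$, which grows faster than $2^{\lambda+5}$. Theorem 4.5 gives the claim.

(b) Fix $0<\varepsilon<1$, take $c$ from Theorem 6.2, and choose an integer $\beta\ge\max\{2,c/\varepsilon\}$. Apply that theorem with $k=\lambda$, for which $\log^{(k)}n=1$. For large $n$ we have $\ell\ge8\lambda+2\beta+29$, and therefore
$$T(n,\ell)\ge(1-\varepsilon)\frac{\beta}{\beta+c}\,n\ge(1-\varepsilon)^2n.$$
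As $\varepsilon$ was arbitrary and $T(n,\ell)\le n-1$ by Proposition 4.1, the claim follows. ∎

## 8 Conclusion

We determined, up to a constant factor, how short the paths of a framework must be for the linear bound of Blümel et al. (2026) to become sublinear. The transition lies at length $\Theta(\log^* n)$. Above it, two arguments may first be told apart by discussions of length $(1-o(1))n$, although every discussion of length more than $(8+o(1))\log^* n$ repeats an argument. These bounds concern the number of entries of the discussion count that must be compared. They are not lower bounds on the running time of arbitrary algorithms.

Two questions remain open. Theorem 7.2 leaves a gap between the constants $1$ and $8$, and we do not know whether the transition occurs at a single constant. Also, Proposition 5.7 relies on the direction of the frame edges. Theorem 4.5 applies to symmetric frameworks, but we have no comparable lower bound for them.
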